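# The Exact Concentration of Fractional and Minkowski Distances

Claude

*Autonomous unpublished manuscript*

**Abstract**—In high dimension, the distances used in nearest neighbor search tend to be nearly equal. François, Wertz, and Verleysen measured this effect by the relative variance of the $p$-norm and gave its asymptotic value for a fixed exponent and independent, identically distributed (i.i.d.) variables. This paper treats arbitrary independent variables, assuming only that the variance exists. When the exponent is bounded above, the norm concentrates if and only if a certain sum of one-dimensional variances tends to zero, and the squared relative variance is then asymptotically equal to that sum. The error bound is nonasymptotic, uniform over all distributions and fractional exponents, and of optimal order for i.i.d. variables. For all exponents $p\ge1$, the variance is also determined up to absolute constants. Together, these results characterize concentration when the dimension, the exponent, and the distributions vary simultaneously. Necessary and sufficient conditions for both theorems of François et al. follow, as do exact rates for heavy-tailed data.

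**Index Terms**—Nearest neighbor search, distance concentration, fractional distances, relative variance, heavy tails.

## 1 Introduction

Nearest neighbor methods rank data by their distance to a query. The ranking is stable only if these distances are reasonably spread out, which often fails when the data have many features [2], [3].

François, Wertz, and Verleysen [1] measured the spread by the ratio of the standard deviation of a $p$-norm to its mean. They found that, for $d$ i.i.d. variables, this ratio decays like $d^{-1/2}$ for every fixed $p>0$. Biau and Mason [4] later supplied moment conditions under which this is true.

Several questions remain. Exactly which data have concentrated norms? What is the rate when moments are missing, or when the variables have different distributions? What happens if $p$ is tuned to the dimension? This paper answers these questions for independent variables, using formulas that involve only the marginal distributions.

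Earlier work is reviewed in Section 2, and Section 3 relates the problem to similarity search. The new results are stated in Section 4 and proved in Section 5. Section 6 draws consequences for the choice of $p$.

## 2 State of the Art

### 2.1 The $p$-Norms and Their Relative Variance

For $0<p<\infty$ and a random vector $X=(X_1,\dots,X_d)$, let

$$\|X\|_p=\Big(\sum_i|X_i|^p\Big)^{1/p},\qquad RV_p=\frac{\sqrt{\mathrm{Var}\|X\|_p}}{\mathrm E\|X\|_p}.$$

As in [1], $RV_p$ is called the *relative variance*, the norm is *fractional* if $p<1$, and it *concentrates* if $RV_p\to0$.

Throughout, the $X_i$ are independent, $\mathrm EX_i^2<\infty$, and $X$ is not almost surely zero. Since $\|X\|_p\ge|X_i|$, the moment condition is necessary for the variance to be finite. For i.i.d. variables, write $\mu_p=\mathrm E|X_1|^p$ and $\sigma_p^2=\mathrm{Var}|X_1|^p$.

Unless stated otherwise, $c$ and $C$ denote positive absolute constants that may change from line to line, and $u\asymp v$ means $cv\le u\le Cv$.

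### 2.2 Concentration for a Fixed Exponent

Theorems 5 and 6 of [1], with the hypotheses of [4, Propositions 2 and 3], read as follows.

**Theorem 1: François et al.; Biau and Mason.** *Fix $p$ and the common distribution of i.i.d. variables $X_i$, and let $d\to\infty$. If $\mathrm E|X_1|^{\max(2,p)}<\infty$, then $RV_p\to0$. If $\mathrm E|X_1|^{\max(4,3p)}<\infty$, then*

$$\sqrt d\,RV_p\to\frac{\sigma_p}{p\mu_p}.\tag{1}$$

These conditions are sufficient only. The theorem gives no error bound, and it does not allow the exponent or the distribution to vary.

### 2.3 Concentration for Large Exponents

Limit laws for growing $p$ were studied by Schlather [5]. In the Gaussian case, Paouris, Valettas, and Zinn [6] found the order of the variance outside a window $p\asymp\ln d$. Lytova and Tikhomirov [7] closed that window.

**Theorem 2: Lytova and Tikhomirov.** *Let $X$ be standard Gaussian and $d$ be large. Put $p_1=2\ln d/\ln(2e)$, and define $\zeta$ by $\mathbf P(|X_1|>\zeta)=1/d$. Then*

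$$\mathrm{Var}\|X\|_p\asymp\begin{cases}2^pp^{-1}d^{2/p-1},&1\le p\le p_1,\\[1mm] \dfrac{d\exp(-p\,d^{2/p}/(2e))}{\sqrt{\ln d}\,(\sqrt{\ln d}+p-p_1)},&p_1\le p\le\zeta^2,\\[3mm] \big(1-(\zeta^2-\zeta)/p\big)/\ln d,&p\ge\zeta^2.\end{cases}$$

This estimate is uniform in $p\ge1$, but it concerns a single distribution. For heavy-tailed product measures, Feng [8] bounds the variance of Lipschitz functions from above under an isoperimetric condition.

### 2.4 Concentration for Small Exponents

Tyukin, Grechuk, Mirkes, and Gorban [9] consider i.i.d. variables for which some power of $|X_1|$ has an exponential moment. They prove exponential deviation bounds, which are uniform in $p$ when there is little mass near zero. They also show that an atom at zero destroys this uniformity. Their results concern deviation probabilities rather than the size of the relative variance.

### 2.5 Related Tools

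Latała [10] and Hitczenko and Montgomery-Smith [11] estimate moments and quantiles of sums of independent variables up to constants, using scales defined through the marginal distributions. The same idea is used here. More precision is needed, however: a constant factor on $\sum_i|X_i|^p$ becomes $C^{1/p}$ on the norm, and the variance is a difference of two nearly equal moments.

Varying one coordinate at a time around a reference point is known as anchored decomposition, or univariate dimension reduction; see [12]. The telescoping argument of Section 5.1 follows the Lindeberg method in Trotter's form [13]. What is added here is a self-consistent reference point, an error bound in terms of the approximate variance alone, and a converse.

## 3 Concentration and Similarity Search

Consider $n$ vectors distributed as $X$. By Chebyshev's inequality, all their norms lie within a factor $1\pm\epsilon$ of the mean with probability at least $1-nRV_p^2/\epsilon^2$. The size of $RV_p$ therefore limits how far apart the nearest and farthest neighbors can be.

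Three features of similarity search fall outside Theorem 1:

- The distance from a data point $Z$ to a fixed query $y$ is the norm of $Z-y$. Its components generally have different distributions, even if those of $Z$ do not.
- The distributions may change with $d$, as they do for increasingly sparse data.
- The exponent is chosen after the dimension is known.

All three call for estimates whose constants do not depend on the data.

## 4 Further Theoretical Results

This section contains the statements. Their proofs are in Section 5.

### 4.1 One Variable at a Time

For a deterministic $x\in[0,\infty)^d$, let $x^{[i]}$ be the random vector obtained by replacing $x_i$ with $X_i$.

**Lemma 1.** *There is exactly one $x\in[0,\infty)^d$ such that*

$$\mathrm E\|x^{[i]}\|_p=\|x\|_p,\qquad i=1,\dots,d.\tag{2}$$

*It is nonzero, and its entries are equal if the $X_i$ are identically distributed.*

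Call this vector the *anchor*, and define

$$W_i=\frac{\|x^{[i]}\|_p}{\|x\|_p},\qquad\Phi_p=\sum_{i=1}^d\mathrm{Var}\,W_i .$$

Each $W_i$ has mean one and is a function of $X_i$ alone. The following is the main result.

**Theorem 3.** *Let $q=\max(1,p)$. Put $\theta=1$ if $\max_ix_i^p\le\frac12\|x\|_p^p$, and $\theta=1/(2q)$ otherwise.*

*1) There are absolute constants $c_0\in(0,1]$ and $C_0$ such that, if $q^2\Phi_p\le c_0$, then each of*

$$\big|RV_p^2-\Phi_p\big|,\qquad\Big|\frac{\mathrm E\|X\|_p}{\|x\|_p}-1\Big|,\qquad\mathrm E\Big(\frac{\|X\|_p}{\|x\|_p}-1-\sum_i(W_i-1)\Big)^2$$

*is at most $C_0(q^2\Phi_p)^{1+\theta}$.*

*2) For every $p_0\ge1$, there is $\varepsilon>0$, depending only on $p_0$, with the following property. If $p\le p_0$ and $\min(RV_p^2,\Phi_p)\le\varepsilon$, then $q^2\Phi_p\le c_0$ and $|RV_p^2-\Phi_p|\le\Phi_p/2$.*

*Consequently, along any sequence of dimensions, distributions, and exponents bounded above, $RV_p\to0$ if and only if $\Phi_p\to0$. In that case, $RV_p^2=(1+o(1))\Phi_p$.*

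The exponent may tend to zero at any speed. For i.i.d. variables and $d\ge2$, we always have $\theta=1$. Thus, for every fractional norm and for the euclidean norm,

$$|RV_p^2-\Phi_p|\le C\Phi_p^2\tag{3}$$

as soon as either $RV_p$ or $\Phi_p$ is below an absolute constant. Section 5.5 shows that, when $\theta=1$, both the power $\Phi_p^2$ and the factor $q^4$ are of optimal order.

The third bound in part 1 also describes the fluctuations. A concentrated norm with bounded exponent is a constant plus a sum of independent terms, up to an error that is negligible relative to its standard deviation.

### 4.2 Impact of Large Values of $p$

For unbounded $p$, a second mechanism appears: the variance may come from the rare event that all variables are small together.

If $\sum_i\mathbf P(X_i\ne0)\le1/2$, then $\mathbf P(X=0)\ge1/2$, and the Cauchy–Schwarz inequality gives $RV_p\ge1$. Otherwise, by continuity, there is $t>0$ with

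$$\sum_i\mathrm E\min\big(1,|X_i|^p/t^p\big)=\tfrac12.\tag{4}$$

Put $L(\lambda)=\prod_i\mathrm Ee^{-\lambda|X_i|^p}$ and

$$A=\sum_i\mathrm{Var}\big[(t^p+|X_i|^p)^{1/p}\big],\qquad B=\int_0^t(t-s)\big[L(2s^{-p})-L(s^{-p})^2\big]\,ds .$$

**Theorem 4.** *If $p\ge1$ and $t$ satisfies (4), then*

$$\mathrm{Var}\|X\|_p\asymp A+B,\qquad\min(1,RV_p^2)\asymp\min\big(1,(A+B)/t^2\big).$$

The term $B$ cannot be omitted in general (Section 5.5). It can be omitted for many usual distributions.

**Proposition 1.** *Let the $X_i$ be i.i.d., and suppose that $\ln|X_1|$ has a log-concave density. Then, for all $d\ge2$ and $p\ge1$,*

$$\mathrm{Var}\|X\|_p\asymp d\,\mathrm{Var}\big[(t^p+|X_1|^p)^{1/p}\big].$$

The hypothesis holds for every symmetric log-concave density, hence for the difference of two independent copies of any log-concave variable. It also holds for the uniform distribution on $[0,1]$, for Weibull, gamma, and lognormal distributions, and for Pareto and Student distributions with finite variance. One formula thus gives, for this whole class, the accuracy that Theorem 2 gives for Gaussian data.

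To combine the two theorems, define $\Psi_p=\min(1,\Phi_p)$ for $p\le1$. For $p>1$, let $\Psi_p=1$ if $\sum_i\mathbf P(X_i\neq0)\le1/2$, and $\Psi_p=\min(1,(A+B)/t^2)$ otherwise. Theorem 3 with $p_0=1$ and Theorem 4 give the following at once.

**Corollary 1.** *For every dimension, every $p>0$, and all independent variables, $\min(1,RV_p^2)\asymp\Psi_p$. Along any sequence of dimensions, distributions, and exponents, the norm concentrates if and only if $\Psi_p\to0$.*

### 4.3 The i.i.d. Case

In the setting of [1], Theorem 3 turns the sufficient conditions of Theorem 1 into exact ones.

**Proposition 2.** *Let the $X_i$ be i.i.d. with a fixed distribution, $0<\mathrm EX_1^2<\infty$, and let $d\to\infty$. In parts a to c, $p$ is fixed.*

*a) $RV_p\to0$ if and only if*

$$s\,\mathbf P(|X_1|^p>s)=o\big(\mathrm E\min(|X_1|^p,s)\big)\qquad(s\to\infty).\tag{5}$$

*b) If $\mathrm E|X_1|^{2p}<\infty$, then (1) holds. Otherwise, $\sqrt d\,RV_p\to\infty$.*

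*c) If $\mathbf P(|X_1|>u)\sim\kappa u^{-\alpha}$ with $\kappa>0$ and $\max(2,p)<\alpha<2p$, then*

$$RV_p^2\sim d^{\,1-\alpha/p}\,\frac{\kappa\alpha}{\mu_p^{\alpha/p}}\int_0^\infty\big((1+u^p)^{1/p}-1\big)^2\frac{du}{u^{\alpha+1}}.$$

*d) $\sup_{0<p\le1}RV_p\to0$ if and only if $u\,\mathbf P(|X_1|\le e^{-u})\to0$ as $u\to\infty$.*

Condition (5) is the classical criterion for relative stability, in probability, of sums of positive variables [14, Section VII.7]. It allows $\mu_p=\infty$, as in the case $\mathbf P(|X_1|>u)\sim u^{-p}$ with $p>2$. Part b lowers the moment order $\max(4,3p)$ to $\max(2,2p)$ and shows that it cannot be lowered further.

## 5 Proofs and Illustrations

Write $a=1/p$, $Y_i=|X_i|^p$, and $M=\|X\|_p$.

### 5.1 Proof of Theorem 3

#### *5.1.1 Proof of Lemma 1*

The zero vector does not solve (2), because some $\mathrm E|X_i|$ is positive. For $x\ne0$, put $T=\|x\|_p^p$ and $\gamma_i=x_i^p/T$. The problem becomes

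$$\mathrm E(1-\gamma_i+Y_i/T)^a=1,\qquad0\le\gamma_i\le1,\qquad\sum_i\gamma_i=1 .$$

The expectation is continuous in $(\gamma_i,T)$ and strictly decreasing in $\gamma_i$. It is at least $1$ at $\gamma_i=0$ and equals $\mathrm E|X_i|/T^a$ at $\gamma_i=1$. Hence the $d$ expectation equations are solvable exactly when $T\ge T_0=\max_i(\mathrm E|X_i|)^p$. Their solutions $\gamma_i(T)$ are then unique and continuous in $T$.

The expectation is nonincreasing in $T$, and strictly decreasing unless $X_i=0$ almost surely. Therefore $\Gamma(T)=\sum_i\gamma_i(T)$ is strictly decreasing. Since $\Gamma(T_0)\ge1$ and $\Gamma(T)\to0$ at infinity, there is exactly one $T^*$ with $\Gamma(T^*)=1$. The last assertion follows from uniqueness. □

#### *5.1.2 Proof of Part 1*

Put $h=\min(1,p)$, so that $qa=1/h$ and $ah\le1$. With $\gamma_i=\gamma_i(T^*)$, define

$$\xi_i=Y_i/T^*-\gamma_i,\qquad\Sigma_J=\sum_{i\in J}\xi_i,\qquad\Sigma=\sum_{i=1}^d\xi_i .$$

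Then $\xi_i\ge-\gamma_i$, $W_i=(1+\xi_i)^a$, and $N:=M/\|x\|_p=(1+\Sigma)^a$.

Let $U_i=q(W_i-1)$ and $\nu_i=\mathrm EU_i^2$. By (2), $\mathrm EU_i=0$. Assume that $\nu:=\sum_i\nu_i=q^2\Phi_p\le1$. For a function $g$, define the remainder

$$R_g=g(\Sigma)-g(0)-\sum_i\big(g(\xi_i)-g(0)\big).$$

The aim is to bound it for $g(u)=(1+u)^a$ and $g(u)=(1+u)^{2a}$.

**Step 1: Pointwise estimates.** Let $w(u)=(1+\max(u,0))^a$. This function is nondecreasing and satisfies $w\ge1$, $w(u+v)\le w(u)w(v)$, and $w(h)\le e$. For $\xi\ge-1$, put $U=U(\xi)=q((1+\xi)^a-1)$.

If $|\xi|\le h/4$, then $|\ln(1+\xi)|\le h/3$. Consequently,

$$hU'=(1+\xi)^{a-1}\in[\tfrac12,2],\qquad h^2|U''|=h|a-1|(1+\xi)^{a-2}\le e .$$

Since $U$ is increasing, $U(0)=0$, and $w(\xi)\le1+|U|$, it follows that

$$\begin{aligned}&|\xi|/h\le2|U|\quad\text{and}\quad|U-\xi/h|\le6U^2&&\text{if }|\xi|\le h/4,\\&|U|\ge1/8\quad\text{and}\quad w(\xi)\le9|U|&&\text{if }|\xi|>h/4.\end{aligned}\tag{6}$$

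For $g\in C^k(\mathbb R)$ and $r\in\{1,2\}$, set

$$|g|_{k,r}=\max_{0\le j\le k}\ \sup_u\frac{h^j|g^{(j)}(u)|}{w(u)^r}.$$

Note that $|g|_{k,2}\le|g|_{k,1}$. For all real $u$ and all $\xi\ge-1$,

$$|g(u+\xi)-g(u)|\le C|U|\,w(u)\,|g|_{1,1},\tag{7}$$

$$|g(u+\xi)-g(u)-hg'(u)U|\le CU^2w(u)^2|g|_{2,2}.\tag{8}$$

For $|\xi|\le h/4$, these follow from Taylor's formula and the first line of (6). For $|\xi|>h/4$, bound each term separately, using $w(u+\xi)\le w(u)w(\xi)$ and the second line of (6).

Let $D_ig(u)=\mathrm Eg(u+\xi_i)-g(u)$. Apply (8) to $h^jg^{(j)}$ and take expectations. The linear term vanishes because $\mathrm EU_i=0$, so

$$|D_ig|_{k,2}\le C\nu_i|g|_{k+2,2},\qquad k=0,2.\tag{9}$$

Differentiation under the expectation is justified by $\mathrm Ew(\xi_i)^2<\infty$.

**Step 2: Smooth functions.** Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1/8]$ and to $1$ on $[1/4,\infty)$. Let $G(u)=\chi(1+u)(1+u)^a$, extended by zero for $u\le-1$. We have

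$$h^j\Big|\frac{d^j}{du^j}(1+u)^a\Big|\le j!\,(1+u)^{a-j}.$$

Leibniz's rule therefore gives $|G|_{4,1}\le C$ and $|G^2|_{4,2}\le C$, uniformly in $p$.

The function $\omega=1+G^2$ satisfies $\omega\ge w^2$ and $\omega(0)=2$. By (9), $\mathrm E\omega(u+\xi_i)\le(1+C\nu_i)\omega(u)$ for every $u$. Integrating one variable at a time yields, for every index set $J$,

$$\mathrm Ew(\Sigma_J)^2\le2e^{C\nu}\le C.\tag{10}$$

By independence,

$$\mathrm Eg(\Sigma_J)-g(0)=\sum_{j\in J}\mathrm E(D_jg)\big(\Sigma_{\{i\in J:\,i<j\}}\big).\tag{11}$$

Together with (9) and (10), this gives

$$|\mathrm Eg(\Sigma_J)-g(0)|\le C\nu|g|_{2,2}.\tag{12}$$

Now take $J=\{1,\dots,d\}$ in (11) and apply (12) to each $D_jg$. By (9), the $j$th term differs from $D_jg(0)$ by at most $C\nu\nu_j|g|_{4,2}$. Hence

$$|\mathrm ER_g|\le C\nu^2|g|_{4,2}.\tag{13}$$

**Step 3: The second moment of $R_G$.** Let $g=G-1$ and $g_i=g(\xi_i)$, so that $R_G=g(\Sigma)-\sum_ig_i$. By (7) and (9), $|g_i|\le C|U_i|$ and $|\mathrm Eg_i|\le C\nu_i$. Inequality (13) for $g^2$ and independence give, respectively,

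$$\mathrm Eg(\Sigma)^2=\sum_i\mathrm Eg_i^2+O(\nu^2),\qquad\mathrm E\Big(\sum_ig_i\Big)^2=\sum_i\mathrm Eg_i^2+O(\nu^2).$$

For the cross terms, put

$$K_i(u)=\mathrm E[g_i\,g(u+\xi_i)]=\mathrm E\big[g_i\,(g(u+\xi_i)-g(u))\big]+g(u)\mathrm Eg_i .$$

Applying (7) to $g$, $hg'$, and $h^2g''$ shows that $|K_i|_{2,1}\le C\nu_i$. By (12),

$$\mathrm E[g_i\,g(\Sigma)]=\mathrm EK_i(\Sigma-\xi_i)=\mathrm Eg_i^2+O(\nu\nu_i).$$

When the square is expanded, the main terms cancel, leaving

$$\mathrm ER_G^2\le C\nu^2.\tag{14}$$

**Step 4: The part removed by the cutoff.** For $r=1,2$ and $u\ge-1$, let

$$H_r(u)=(1+u)^{ra}-G(u)^r=\min(1+u,\tfrac14)^{ra}\,\big(1-\chi(1+u)^r\big).$$

This function takes values in $[0,1]$ and vanishes for $u\ge-3/4$. In particular, $H_r(\xi_i)=0$ whenever $\gamma_i\le1/2$. We claim that

$$|R_{H_r}|\le1,\qquad\mathrm E|R_{H_r}|\le C\nu^{1+\theta}.\tag{15}$$

Suppose first that all $\gamma_i\le1/2$. Fix a smooth $\psi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-3/4]$ and to $0$ on $[-1/2,\infty)$. Then

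$$0\le R_{H_r}=H_r(\Sigma)\le\psi(\Sigma)=R_\psi ,$$

and (13) gives (15) with $\theta=1$.

Suppose next that, say, $\gamma_1>1/2$. Then $\Sigma'=\Sigma-\xi_1>-1/2$, and

$$R_{H_r}=H_r(\xi_1+\Sigma')-H_r(\xi_1).$$

This vanishes unless $\xi_1<-1/4$. By (6), that event has probability at most $64\nu_1$.

On $[0,1/4]$, the map $z\mapsto z^b$ is $b$-Hölder with constant $1$ if $b\le1$, and $1$-Lipschitz if $b\ge1$. Since $ra\ge1/q$,

$$|H_r(u)-H_r(v)|\le C\min(1,|u-v|)^{1/q}.$$

Inequality (12), applied to $u^2/(1+u^2)$, gives $\mathrm E\min(1,\Sigma'^2)\le C\nu$. Independence of $\xi_1$ and $\Sigma'$, with Jensen's inequality, now gives $\mathrm E|R_{H_r}|\le C\nu_1\nu^{1/(2q)}$. This proves (15).

**Step 5: Conclusion.** For $r=1,2$,

$$N^r-1-\sum_i(W_i^r-1)=R_{G^r}+R_{H_r}.$$

Taking expectations and using (13) and (15), we obtain

$$\mathrm EN=1+O(\nu^{1+\theta}),\qquad\mathrm EN^2=1+\Phi_p+O(\nu^{1+\theta}).$$

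If $c_0$ is small enough, then $\mathrm EN\ge1/2$, and $RV_p^2=\mathrm EN^2/(\mathrm EN)^2-1=\Phi_p+O(\nu^{1+\theta})$. The third bound follows from (14) and (15) with $r=1$. □

#### *5.1.3 Proof of Part 2*

**Step 1.** Appending a constant coordinate to $X$ cannot increase $RV_p$. To see this, let $s>0$ and put

$$f_0(m)=\frac m{\mathrm EM},\qquad f_s(m)=\frac{(s+m^p)^a}{\mathrm E(s+M^p)^a}.$$

Both functions are increasing. Their ratio $f_0/f_s$ increases from $0$ to a limit larger than $1$, so it equals $1$ at some $m_0$. Thus

$$(f_0-f_s)\big(f_0+f_s-2f_0(m_0)\big)\ge0 .$$

Evaluate this at $M$ and take expectations. Since $f_0(M)$ and $f_s(M)$ both have mean one, $\mathrm Ef_0(M)^2\ge\mathrm Ef_s(M)^2$, as claimed.

**Step 2.** Choose $\delta>0$ with $p_0^2\delta\le c_0$ and $C_0p_0^2(p_0^2\delta)^{1/(2p_0)}\le1/2$. By part 1, in every dimension and for every $p\le p_0$,

$$\Phi_p\le\delta\quad\Longrightarrow\quad|RV_p^2-\Phi_p|\le\Phi_p/2.\tag{16}$$

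Put $\varepsilon=\delta/3$. It remains to exclude the case where $RV_p^2\le\varepsilon$ and $\Phi_p>\delta$.

For $T\ge T^*$, append to $X$ a constant coordinate whose $p$th power is $T(1-\Gamma(T))$. The anchor of the enlarged vector consists of the numbers $(T\gamma_i(T))^a$, followed by that constant. Its sum of variances is

$$\Phi(T)=\sum_{i=1}^d\mathrm{Var}\big[(1-\gamma_i(T)+Y_i/T)^a\big].$$

By dominated convergence, $\Phi(T)$ is continuous and tends to zero at infinity. Since $\Phi(T^*)=\Phi_p>\delta$, there is $T>T^*$ with $\Phi(T)=\delta$. By (16), the squared relative variance of that enlarged vector is at least $\delta/2$. By Step 1, it is at most $\delta/3$, a contradiction. □

### 5.2 Proof of Theorem 4

By scaling, take $t=1$. Here $a\le1$. Let $S=\sum_iY_i$ and $\bar S=\sum_i\min(1,Y_i)$, so that $M=S^a$, $\mathrm E\bar S=1/2$, and $\mathrm E\bar S^2\le3/4$. The inequalities of Markov and Paley–Zygmund, applied to $\bar S$, give

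$$\mathbf P(S<1)\ge\tfrac12,\qquad\mathbf P(S\ge\tfrac14)\ge\tfrac1{12}.\tag{17}$$

**Step 1: The term $A$.** Let $F$ be a square-integrable function of the $Y_i$, and let $F^{(i)}$ be obtained by replacing $Y_i$ with an independent copy. Hájek's projection inequality [15] and the Efron–Stein inequality [16] state that

$$\sum_i\mathrm{Var}\,\mathrm E(F\mid Y_i)\le\mathrm{Var}\,F\le\tfrac12\sum_i\mathrm E(F-F^{(i)})^2.$$

For $y>y'$, the increment $(s+y)^a-(s+y')^a$ is nonincreasing in $s\ge0$. The upper inequality therefore gives $\mathrm{Var}[(1+S)^a]\le A$.

Also, $\mathbf P(S-Y_i<1)\ge1/2$. So the increments of $y\mapsto\mathrm E(M\mid Y_i=y)$ are at least half of those of $(1+y)^a$. The lower inequality then gives the second of the bounds

$$\mathrm{Var}[(1+S)^a]\le A\le4\,\mathrm{Var}\,M.\tag{18}$$

**Step 2: A pointwise comparison.** The substitution $\lambda=s^{-p}$ gives

$$B=\int_1^\infty\mathrm{Var}(e^{-\lambda S})\,m(d\lambda),\qquad m(d\lambda)=a(1-\lambda^{-a})\lambda^{-a-1}d\lambda\le a^2d\lambda .$$

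For $0\le u<v$ with $v\ge1/4$, put

$$\Delta=v^a-u^a,\qquad\Delta_1=(1+v)^a-(1+u)^a,\qquad k=\int_1^\infty(e^{-\lambda u}-e^{-\lambda v})^2m(d\lambda).$$

We show that

$$\Delta^2\asymp\Delta_1^2+k.\tag{19}$$

By concavity, $\Delta_1\le\Delta$ in all cases.

Suppose that $u\ge1/8$. Comparing derivatives gives $\Delta\le9\Delta_1$. For $y\ge1/8$,

$$\lambda e^{-\lambda y}\le y^{-1}e^{-\lambda y/2}\le8y^{a-1}e^{-\lambda/16}.$$

Integration over $y\in[u,v]$ gives $e^{-\lambda u}-e^{-\lambda v}\le8e^{-\lambda/16}\Delta/a$. Thus $k\le C\Delta^2$, and (19) holds.

Suppose that $u<1/8$, and put $\delta=1-u^a$. Then $\delta\ge1-8^{-a}\ge7a/8$. With $\beta=2^{-a}\in[1/2,1)$,

$$\frac\Delta\delta\ge\frac{\beta^2-u^a}{1-u^a}\ge\frac{\beta^2-\beta^3}{1-\beta^3}\ge\frac17 .$$

Comparing derivatives on $[1,v]$ when $v>1$ gives $\Delta=\delta+v^a-1\le\delta+2\Delta_1$. It therefore suffices to show that $k\asymp\delta^2$.

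The interval $[1,1/u)$, with $1/0=\infty$, has $m$-measure $\delta^2/2$. On it,

$$e^{-1}(1-e^{-1/8})\le e^{-\lambda u}-e^{-\lambda v}\le1 .$$

If $u>0$, substitute $\lambda=y/u$ in the rest of the integral and use $1-u^ay^{-a}\le\delta+a\ln y$. That part is at most

$$\int_1^\infty e^{-2y}a(\delta+a\ln y)\frac{dy}y\le C\delta^2 .$$

This proves (19).

**Step 3: Integration.** Let $S'$ be an independent copy of $S$. By (17), every square-integrable $f(S)$ satisfies

$$\tfrac1{12}\mathrm{Var}f(S)\le\mathrm E\big[(f(S)-f(S'))^2;\,S'\ge\tfrac14\big]\le2\,\mathrm{Var}f(S).$$

Apply (19) to the smaller and the larger of $S$ and $S'$, and integrate over $\{S'\ge1/4\}$. This gives $\mathrm{Var}\,M\asymp\mathrm{Var}[(1+S)^a]+B$. By (18), $\mathrm{Var}\,M\asymp A+B$.

Finally, (17) implies $1/48\le\mathrm EM\le1+\sqrt{2\,\mathrm{Var}\,M}$. Hence $\min(1,RV_p^2)\asymp\min(1,\mathrm{Var}\,M)$. □

### 5.3 Proof of Proposition 1

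Keep the notation of Section 5.2. By (18), only $\mathrm{Var}\,M\le CA$ needs proof.

Let $M'=\max(S,1/8)^a$. Comparing derivatives and using (18) gives $\mathrm{Var}\,M'\le81A$. Moreover, $0\le M'-M\le(1-M)\mathbf 1\{S<1/8\}$. So it suffices to prove

$$I:=\mathrm E[(1-M)^2;\,S<1/8]\le CA.$$

We use the following standard facts [17, Section 5]. Convolutions and distribution functions of log-concave densities are log-concave. A log-concave variable with standard deviation $\sigma$ has density at most $1/\sigma$ and fourth central moment at most $C\sigma^4$.

**Step 1.** Let $\mathcal E_0,\dots,\mathcal E_d$ be independent standard exponential variables, independent of $X$. Given $X$, the variable $\min_{i\ge1}\mathcal E_i/Y_i$ is distributed as $\mathcal E_0/S$. This is the classical Gumbel-max identity, and it shows that

$$V:=\ln M-a\ln\mathcal E_0\quad\text{is distributed as}\quad\max_{i\ge1}\big(\ln|X_i|-a\ln\mathcal E_i\big).$$

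The terms of the maximum are i.i.d., with a log-concave density $f$ and distribution function $F$. The density $d\cdot F^{d-1}f$ of $V$ is therefore log-concave. Its variance satisfies $\sigma^2=\mathrm{Var}\ln M+a^2\pi^2/6\ge a^2$.

Since $\mathbf P(V\le0)=\mathrm Ee^{-S}$, (17) shows that $\mathbf P(V\le0)$ and $\mathbf P(V>0)$ are both at least $b=1/60$. Chebyshev's inequality gives $|\mathrm EV|\le C\sigma$. Hence $\mathrm EV^4\le C\sigma^4$ and $\mathrm E(\ln M)^4\le C\sigma^4$. As $1-M\le|\ln M|$, the Cauchy–Schwarz inequality yields

$$I\le C\sigma^2\,\mathbf P(S<1/8)^{1/2}.\tag{20}$$

**Step 2.** Choose an absolute constant $K$ with $\mathbf P(-\ln\mathcal E_0>bK/4)\le b/4$.

Suppose that $\sigma\ge Ka$. The density bound gives $\mathbf P(V>b\sigma/2)\ge b/2$, so $\mathbf P(\ln M>b\sigma/4)\ge b/4$. On the latter event,

$$(1+S)^a-2^a\ge\tfrac12(M-1)\ge b\sigma/8 .$$

On the other hand, $(1+S)^a\le2^a$ with probability at least $1/2$. By (18), $A\ge c\sigma^2$, and (20) gives $I\le CA$.

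Suppose that $\sigma<Ka$, and let $v=\mathrm{Var}\,\bar S$. The function $(1+y)^a$ is increasing, with derivative at least $a/2$ on $[0,1]$. Hence $A\ge a^2v/4$.

Split the indices into two groups of at least $d/3$ elements each. The two corresponding parts of $\bar S$ are independent, with means at least $1/6$ and variances at most $v$. Both are below $1/8$ when $S<1/8$. Chebyshev's inequality gives $\mathbf P(S<1/8)\le(24^2v)^2$. By (20), $I\le Ca^2v\le CA$. □

### 5.4 Proof of Proposition 2

In parts a to c, constants may depend on $p$ and on the distribution. Let $d\ge2$, let $x_1$ be the common entry of the anchor, and put

$$Y=Y_1,\qquad s_d=(d-1)x_1^p,\qquad f(y)=(1+y)^a-1,\qquad m_r(s)=\mathrm Ef(Y/s)^r .$$

Then $W_1=(1-1/d)^a(1+f(Y/s_d))$, so

$$m_1(s_d)=(1-1/d)^{-a}-1\sim a/d,\qquad\Phi_p=d(1-1/d)^{2a}\big(m_2(s_d)-m_1(s_d)^2\big).\tag{21}$$

In particular, $s_d$ increases to infinity.

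**Part a.** By Theorem 3 and (21), $RV_p\to0$ if and only if $m_2(s_d)=o(m_1(s_d))$. Both $m_r$ are decreasing, and $m_1(s_{d+1})/m_1(s_d)\to1$. The condition is thus equivalent to $m_2(s)=o(m_1(s))$ as $s\to\infty$.

Put $\ell(s)=\mathrm E\min(Y,s)$. Splitting according to whether $Y\le s$ gives

$$c\,\ell(s)/s\le m_1(s)\le C\big(\ell(s)/s+m_2(s)\big),\qquad\mathbf P(Y>s)\le Cm_2(s).$$

So $m_2=o(m_1)$ is equivalent to $sm_2(s)=o(\ell(s))$, and this implies (5).

Conversely, assume (5). If $p\le2$ and $s\ge1$, then $sf(Y/s)^2\le C(Y+X_1^2)$. Dominated convergence gives $sm_2(s)\to0$, which suffices.

If $p>2$, let $\epsilon(s)=s\mathbf P(Y>s)/\ell(s)\le1$. This is the derivative of $\ln\ell$ with respect to $\ln s$ almost everywhere, and it tends to zero. Hence, with $\eta=1/2-a>0$, we have $\ell(sy)\le\ell(s)\max(1,y^\eta)$ for all large $s$ and all $y>0$. Since $(f^2)'(y)\le C\min(y,y^{2a-1})$,

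$$\frac{sm_2(s)}{\ell(s)}=\frac s{\ell(s)}\int_0^\infty(f^2)'(y)\,\mathbf P(Y>sy)\,dy\le C\int_0^\infty\min(1,y^{-1-\eta})\,\epsilon(sy)\,dy\to0 .$$

**Part b.** The variables $g_d=s_df(Y/s_d)$ converge pointwise to $aY$. By (21),

$$d\,\Phi_p=(a^2+o(1))\,\mathrm{Var}(g_d)/(\mathrm Eg_d)^2.$$

For large $d$, we have $g_d\le aY$ if $p\ge1$, and $g_d\le C(Y+|X_1|)$ if $p<1$. If $\mathrm EY^2<\infty$, dominated convergence and Theorem 3 give (1).

Conversely, suppose that $d\,RV_p^2$ is bounded along a subsequence. By Theorem 3, so is $d\,\Phi_p$. Along that subsequence, $\mathrm Eg_d^2\le K(\mathrm Eg_d)^2$ for some $K$, and the Paley–Zygmund inequality gives $\mathbf P(g_d\ge\mathrm Eg_d/2)\ge1/(4K)$. The $g_d$ are tight, so $\mathrm Eg_d$ is bounded, and hence so is $\mathrm Eg_d^2$. Fatou's lemma gives $\mathrm EY^2<\infty$.

**Part c.** Here $p>1$ and $\mu_p<\infty$. Thus $\mathrm Eg_d\to a\mu_p$, and (21) gives $s_d\sim d\mu_p$. Put $\rho=s_d^a$ and $\varphi(u)=f(u^p)^2$. Since $0\le\varphi'(u)\le C\min(u^{2p-1},u)$ and $2<\alpha<2p$, dominated convergence gives

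$$\rho^\alpha m_2(s_d)=\int_0^\infty\varphi'(u)\,\rho^\alpha\mathbf P(|X_1|>\rho u)\,du\to\kappa\int_0^\infty\frac{\varphi'(u)}{u^\alpha}du=\kappa\alpha\int_0^\infty\frac{\varphi(u)}{u^{\alpha+1}}du .$$

Moreover, $m_1(s_d)^2=O(d^{-2})=o(\rho^{-\alpha})$. The result follows from (21) and Theorem 3.

**Part d.** Assume the stated condition, and let $p\le1$. Jensen's inequality gives $1=\mathrm EW_1\ge(1+\mathrm E\xi_1)^a$. Therefore $x_1^p\ge\mu_p\ge b$, where $b=\mathrm E\min(1,|X_1|)\in(0,1]$.

The variable $W_1$ is proportional to the weighted power mean

$$Z=(1-\tau+\tau|X_1|^p)^{1/p},\qquad\tau=\frac1{s_d+1}\le\frac1{bd}.$$

This mean lies between $|X_1|^\tau$ and $1-\tau+\tau|X_1|$. With $\Lambda=\max(0,-\ln|X_1|)$, it follows that

$$\mathrm E(Z-1)^2\le\frac{\mathrm EX_1^2+\mathrm E\min(d,\Lambda)^2}{(bd)^2}.$$

By assumption, $\mathrm E\min(d,\Lambda)^2=2\int_0^du\,\mathbf P(\Lambda>u)\,du=o(d)$. Thus $\Phi_p=d\,\mathrm{Var}Z/(\mathrm EZ)^2$ tends to zero uniformly in $p\le1$. By Theorem 3, so does $RV_p$.

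Conversely, fix $d$ and let $p\to0$. The power mean $d^{-1/p}\|X\|_p$ converges to $\prod_i|X_i|^{1/d}$. It is dominated by the arithmetic mean, so it also converges in $L^2$. With $Z_d=|X_1|^{1/d}$,

$$\sup_{p\le1}RV_p^2\ge\Big(1+\frac{\mathrm{Var}Z_d}{(\mathrm EZ_d)^2}\Big)^d-1\ge\frac{d\,\mathrm{Var}Z_d}{\max(1,\mathrm E|X_1|)^2}.$$

Finally,

$$\mathrm{Var}Z_d\ge(\tfrac12-\tfrac1e)^2\,\mathbf P(|X_1|\le e^{-d})\,\mathbf P(|X_1|\ge2^{-d}),$$

and the last factor has a positive limit. Uniform concentration therefore forces $d\,\mathbf P(|X_1|\le e^{-d})\to0$. Monotonicity extends this from integers $d$ to real $u$. □

### 5.5 Illustrations

**Sharpness.** Let $d=2$, and let each variable equal $0$ with probability $\delta$ and $1$ otherwise. Then $W_i$ takes two values, has mean one, and equals $2^{-a}$ with probability $\delta$. Hence

$$\Phi_p=2(1-2^{-a})^2\,\frac\delta{1-\delta}.$$

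For $p=2$ and $k=\sqrt2-1$, direct computation gives $1+RV_2^2=(1-\delta)^{-1}(1+k\delta)^{-2}$. As $\delta\to0$,

$$\Phi_2\sim k^2\delta,\qquad RV_2^2-\Phi_2\sim3k^2\delta^2 .$$

The square in (3) is therefore optimal.

Now fix $\delta\le c_0/2$ and let $p\to\infty$. Then $p^2\Phi_p\le2\delta\le c_0$, whereas $RV_p^2\ge\mathbf P(X=0)=\delta^2$. So the factor $q^4$ in Theorem 3 cannot be replaced by $o(q^4)$.

In the same limit, $t^p=4(1-\delta)$ and $A\le2a^2\delta\to0$, while $\mathrm{Var}\|X\|_p\ge\delta^2(1-\delta^2)$. So Theorem 4 needs the term $B$.

**Normalized variables.** Proposition 2 of [1] asserts that identical distributions can be replaced by zero means and unit variances. This is not sufficient. Let $X_i=\pm2^{i/2}$ with probability $2^{-i-1}$ each, and $X_i=0$ otherwise. These variables are normalized, but $\mathbf P(X=0)\ge\prod_{i\ge1}(1-2^{-i})>1/4$. By the Cauchy–Schwarz inequality, $RV_p^2\ge1/3$ for all $d$ and $p$. Corollary 1 gives the correct condition.

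## 6 About the Choice of $p$

Suppose that $p$ is chosen from a finite list in order to reduce concentration. By Corollary 1, an exponent that maximizes $\Psi_p$ also maximizes $\min(1,RV_p)$ up to an absolute factor, whatever the dimension and the marginal distributions. Evaluating $\Psi_p$ requires only one-dimensional integrals and monotone scalar equations. On a bounded range of exponents where the norms concentrate uniformly, maximizing $\Phi_p$ is optimal up to a factor $1+o(1)$.

Proposition 2 shows where a gain is possible for a fixed distribution. Fractional exponents tuned to $d$ can prevent $RV_p$ from vanishing exactly when $u\,\mathbf P(|X_1|\le e^{-u})$ does not tend to zero. For power tails of index $\alpha>2$, larger exponents help instead: the order of $RV_p$ changes from $d^{-1/2}$ for $p<\alpha/2$ to $d^{(1-\alpha/p)/2}$ for $\alpha/2<p<\alpha$.

As stressed in [1], a less concentrated distance need not be a more relevant one for a given task.

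## 7 Conclusions

For independent variables, the concentration of a $p$-norm can be read from the marginal distributions, with no assumption beyond the existence of the variance. This paper has shown that

- for exponents bounded above, the norm concentrates exactly when $\Phi_p\to0$, and then $RV_p^2=(1+o(1))\Phi_p$;
- for i.i.d. variables, the error is of order at most $\Phi_p^2$, uniformly over fractional exponents and distributions;
- for every $p\ge1$, the variance is given by two explicit terms up to absolute constants, and one term suffices for i.i.d. variables with $\ln|X_1|$ log-concave;
- for a fixed distribution, the limit theorems of François et al. hold exactly under the conditions of Proposition 2.

Independence is used throughout, and the constants have not been optimized. For unrestricted exponents, the results give the order of the variance, not its exact asymptotic constant.
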